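# Which profiles of directed dependence exist? The diagonal sections of Markov products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y'$ be a conditionally independent copy of a continuously distributed response $Y$, given predictors $\mathbf X$. The diagonal $\delta$ of the copula of $(Y,Y')$ records how well $\mathbf X$ predicts each event $\{Y\le y\}$, and its integral yields the Azadkia–Chatterjee coefficient $T$. We characterize the functions $\delta$ that occur.

Each of them satisfies $\int_S\delta'\,\mathrm d\lambda\ge\lambda(S)^2$ for all Borel sets $S$. Conversely, if an absolutely continuous distribution function $\delta$ on $[0,1]$ satisfies these inequalities, then $(\delta(t)+t^2)/2$ occurs. This loss of a factor two is unavoidable, even when $\lambda(S)^2$ is replaced by the best-possible bound, which we compute. An exact criterion, not in closed form, is given for any finite number of prescribed values. It consists of one convex system for each permutation. A convex $\delta$ occurs if and only if $\delta(t)\ge t^2$. In general, neither conditions on boundedly many points nor positive semidefiniteness suffice.

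As applications we evaluate, within a factor two, the maximum of every integral of $\delta(t)-t^2$ against a finite signed measure, and we bound the distance of the copula from independence in terms of $T$.

*Keywords:* Complete positivity, Copulas, Diagonal section, Directed dependence, Majorization, Markov product.

*2020 MSC:* Primary 62H05, Secondary 62H20, 60G09.

## 1. Introduction

A measure of directed dependence condenses the influence of predictors $\mathbf X=(X_1,\dots,X_d)$ on a response $Y$ into one number. The influence itself may vary considerably over the range of $Y$: the predictors may say much about whether $Y$ is extreme and little about whether it exceeds its median. The coefficient $T$ of Azadkia and Chatterjee [3], which builds on [5, 6], averages over all such thresholds.

Fuchs [10] identified the object that is being averaged. Let $(\mathbf X,Y)$ have continuous marginals and copula $A$, and let $G$ be the distribution function of $Y$. Draw $Y'$ from the conditional law of $Y$ given $\mathbf X$, conditionally independently of $Y$, and write $\psi(A)$ for the copula of $(Y,Y')$. For $d=1$ this is the Markov product $A^\top*A$. Its diagonal $\delta(t)=\psi(A)(t,t)$ fulfills

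$$
\delta(t)-t^2=\operatorname{var}\big(P(G(Y)\le t\mid\mathbf X)\big),\qquad T(Y,\mathbf X)=6\int_0^1\big(\delta(t)-t^2\big)\,\mathrm dt. \tag{1}
$$

By the results of [10], the diagonal alone detects independence, complete dependence and conditional independence, and it grows when predictors are added. See [2, 11] for further uses of $\psi$.

It is therefore natural to ask which diagonals are possible. The diagonals of arbitrary copulas are the nondecreasing, 2-Lipschitz functions with $\delta(1)=1$ and $0\le\delta(t)\le t$ (see [9]). For $\psi(A)$, Fuchs [10, Corollary 1] added the bound $\delta(t)\ge t^2$. Drnovšek, Kokol Bukovšek and Stopar [8] recently found the best-possible bounds on $\delta$ when one of its values is prescribed, and noted that their result does not extend directly to two or more values.

The question also arises outside copula theory. It asks which variance functions a random distribution function with a given continuous mean can have; Walker and Damien [20] give a method for prescribing the mean and variance of neutral-to-the-right priors. It is also a projection of the infinite extendibility problem surveyed in [15].

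In the present paper we give two answers. The first is explicit and determines the set of diagonals within a factor two. Read the bound $\delta(t)\ge t^2$ as a statement about the interval $S=[0,t]$, and require it for all Borel sets:

$$
\int_S\delta'\,\mathrm d\lambda\ \ge\ \lambda(S)^2. \tag{2}
$$

Condition (2) is necessary, and it becomes sufficient once the excess $\delta(t)-t^2$ is halved (Theorem 1). The second answer is exact, but not in closed form. It describes the values that $\delta$ can take jointly at any number of points, in terms of increasing subsequences of permutations (Theorem 4). The known bounds $t^2\le\delta(t)\le t$ correspond to the identity and the reversal.

We also rule out three simpler kinds of description:

1. The best-possible lower bounds on $\int_S\delta'\,\mathrm d\lambda$ still leave the factor two (Theorem 2).
2. Conditions on boundedly many points do not determine the diagonals within any factor (Theorem 5).
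3. Positive semidefiniteness suffices at three points and fails at four (Theorem 6).

Both main results rest on a random merging of point masses. Its deterministic form is the shifting argument of Motzkin and Straus [18], and its random form is the compulsive gambler process of Aldous, Lanoue and Salez [1]. We run it on the inversion graph of a permutation.

The paper is organized as follows. Section 2 contains the explicit criteria and Section 3 the exact one. Section 4 draws consequences for measures of directed dependence and for $\psi(A)$ off the diagonal. Section 5 deals with computation. All proofs are collected in the Appendix.

Throughout, $\mathbb I:=[0,1]$, $\lambda$ is Lebesgue measure, $\varepsilon_x$ is the unit mass at $x$, and $x_+:=\max(x,0)$. We write $\mathcal C^{d+1}$ for the set of $(d+1)$-dimensional copulas and $\Pi$ for the independence copula. A copula $C$ has copula measure $\mu_C$ and, if bivariate, diagonal $\delta_C$. If $K_A$ is the Markov kernel of the last coordinate of $A$ given the first $d$ coordinates $\mathbf U$, then

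$$
\psi(A)(s,t)=E\big(K_A(\mathbf U,[0,s])\,K_A(\mathbf U,[0,t])\big).
$$

A random probability measure $\mu$ on $\mathbb I$ is *centred* if $E\mu=\lambda$. A *mesh* is a sequence $0=t_0<\dots<t_n=1$, with widths $w_i:=t_i-t_{i-1}$. A random probability vector $\mathbf Z$ is *centred* for the mesh if $E\mathbf Z=\mathbf w$. For $\mathbf z\in\mathbb R^n$ and $S\subseteq\{1,\dots,n\}$ we put $\mathbf z(S):=\sum_{i\in S}z_i$.

## 2. One inequality for every set

Our object of study is

$$
\mathcal D:=\{\delta_{\psi(A)}:A\in\mathcal C^{d+1}\}.
$$

Numbers $y_0=0,y_1,\dots,y_{n-1},y_n=1$ are called *attainable* on a mesh if $y_i=\delta(t_i)$ for some $\delta\in\mathcal D$ and all $i$. We start with some routine facts.

**Lemma 1.**

(i) *A copula $C$ lies in $\psi(\mathcal C^{d+1})$ if and only if $\mu_C=E(\mu\otimes\mu)$ for a centred $\mu$. The sets $\psi(\mathcal C^{d+1})$ and $\mathcal D$ do not depend on $d$. They are convex, and compact with respect to uniform convergence.*

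(ii) *The values $y_i$ are attainable if and only if $y_i=E(Z_1+\dots+Z_i)^2$ for a centred $\mathbf Z$ and all $i$.*

(iii) *A continuous function lies in $\mathcal D$ if and only if its values are attainable on every uniform mesh.*

Let $\mathcal M$ be the set of absolutely continuous functions $\delta$ on $\mathbb I$ with $\delta(0)=0$ and $\delta(1)=1$ that satisfy (2) for all Borel sets $S$. Applying (2) to a set and to its complement gives $0\le\delta'\le2$ almost everywhere. Since $\lambda(S)^2=\max_{x\in\mathbb I}(2x\lambda(S)-x^2)$, condition (2) is equivalent to the one-parameter family

$$
\int_{\mathbb I}(2x-\delta')_+\,\mathrm d\lambda\le x^2,\qquad x\in\mathbb I. \tag{3}
$$

For $c>0$ we rescale $\mathcal M$ about independence and put

$$
\mathcal M_c:=\{\delta_\Pi+c(\delta-\delta_\Pi):\delta\in\mathcal M\}.
$$

**Theorem 1.** *We have*

$$
\mathcal M_{1/2}\subseteq\mathcal D\subseteq\mathcal M_1 .
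$$

*Both constants are best possible: $\mathcal M_c\not\subseteq\mathcal D$ for $c>1/2$, and $\mathcal D\not\subseteq\mathcal M_c$ for $c<1$.*

**Remark 1.** Condition (2) says that $\delta'$ is majorized by $t\mapsto2t$. It is the continuous form of Landau's condition on tournament scores [14] and the two-bidder case of Border's condition on auctions [4]. In those settings it describes the law of a point selected by an arbitrary rule from two independent uniform points. In ours the rule is fixed to be the maximum, while the dependence varies. Theorem 1 compares the two settings.

**Example 1.** For $0<\eta\le1/4$ and $0\le\kappa\le1/2$, the function

$$
\delta(t)=t^2+\kappa\,(\eta-|t-1/2|)_+
$$

is the diagonal of a copula and exceeds $\delta_\Pi$. Condition (2) with $S=[0,1/2-\eta]\cup[1/2,1/2+\eta]$ forces $\kappa\le2\eta$. For $\kappa=2\eta$ the map $\delta'/2$ merely exchanges two intervals, so $\delta\in\mathcal M$. Hence $\delta\in\mathcal D$ for $\kappa\le\eta$, and $\delta\notin\mathcal D$ for $\kappa>2\eta$. An isolated peak of this kind can be only as steep as it is wide.

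For a fixed set, the bound in (2) can be improved. Given a Borel set $S$, let $g_S$ be the right derivative of the greatest convex minorant of $t\mapsto\lambda(S\cap[0,t])$, extended to $t=1$ by its left limit. This is the isotonic regression of $\mathbf 1_S$.

**Theorem 2.**

(i) *For every Borel set $S\subseteq\mathbb I$,*

$$
\min_{\delta\in\mathcal D}\int_S\delta'\,\mathrm d\lambda=\int_{\mathbb I}g_S^2\,\mathrm d\lambda .
$$

(ii) *The function $\delta_*(t):=t^2+2\big((t-\tfrac25)(\tfrac35-t)\big)_+$ satisfies $\int_S\delta_*'\,\mathrm d\lambda\ge\int_{\mathbb I} g_S^2\,\mathrm d\lambda$ for every $S$. Nevertheless, $\delta_\Pi+c(\delta_*-\delta_\Pi)\notin\mathcal D$ for all $c>1/2$.*

**Example 2.** The sets $[0,t]$ and $(t,1]$ give $\delta(t)\ge t^2$ and $\delta(t)\le t$, respectively. The set $(s,t]$ and its complement give the best-possible bounds on increments,

$$
\frac{(t-s)^2}{1-s}\le\delta(t)-\delta(s)\le\frac{t^2-s^2}{t},\qquad 0\le s<t\le1 .
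$$

For convex functions no factor is lost, and the bound of [10] is the only obstruction.

**Theorem 3.** *A convex function $\delta$ on $\mathbb I$ with $\delta(0)=0$ and $\delta(1)=1$ lies in $\mathcal D$ if and only if $\delta\ge\delta_\Pi$.*

## 3. One convex system for every permutation

We now fix a mesh and values $y_0=0,y_1,\dots,y_n=1$, with increments $\Delta y_i:=y_i-y_{i-1}$. For a permutation $\pi$ of $\{1,\dots,n\}$, let $\mathcal B_\pi$ be the family of nonempty sets on which $\pi$ is increasing, and put $S^\pi_r:=\{i:\pi(i)\le r\}$.

A *$\pi$-splitting* of $\mathbf w$ is a family of nonnegative vectors $\mathbf z^B$, $B\in\mathcal B_\pi$, such that $\mathbf z^B$ vanishes outside $B$ and $\sum_B\mathbf z^B=\mathbf w$.

**Theorem 4.** *The following statements are equivalent:*

(i) *The values $y_i$ are attainable.*

(ii) *For every permutation $\pi$ there is a $\pi$-splitting of $\mathbf w$ such that, with $0/0:=0$,*

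$$
\sum_{B\in\mathcal B_\pi}\frac{\mathbf z^B(S_r^\pi)^2}{\mathbf z^B(B)}\ \le\ \sum_{i\in S_r^\pi}\Delta y_i,\qquad r=1,\dots,n-1. \tag{4}
$$

*In particular, a continuous $\delta$ with $\delta(0)=0$ and $\delta(1)=1$ lies in $\mathcal D$ if and only if its values satisfy* (ii) *on every uniform mesh.*

The left-hand side of (4) is convex and positively homogeneous. So (4) is a finite convex system, and it suffices to use the maximal sets in $\mathcal B_\pi$. The best-possible bounds on $\delta(t)$, given any finite number of other values, are thus the optimal values of explicit finite convex programs. By the Cauchy–Schwarz inequality the left-hand side of (4) is at least $\mathbf w(S^\pi_r)^2$, which shows how (4) sharpens (2).

**Example 3.**

1. For the identity there is one maximal set, and (4) reads $y_i\ge t_i^2$.
2. For the reversal all sets in $\mathcal B_\pi$ are singletons, and (4) reads $y_i\le t_i$.
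3. For $n=3$ and $\pi=(2,1,3)$ the maximal sets are $\{1,3\}$ and $\{2,3\}$. If the second receives total mass $\theta$, then (4) becomes
$$
y_2-y_1\ge\frac{w_2^2}{\theta},\qquad y_2\ge\frac{w_1^2}{1-\theta}+\frac{w_2^2}{\theta}.
$$
Suppose that $t_2\le y_1/t_1$. Using the first inequality if $\theta\le1-t_1^2/y_1$, and the second otherwise, gives
$$
y_2\ge y_1+\frac{y_1(t_2-t_1)^2}{y_1-t_1^2}.
$$
This is the bound of [8, Proposition 5.1].

The diagonals of arbitrary copulas are characterized by conditions on pairs of points. For $\mathcal D$, meshes of unbounded size are needed.

**Theorem 5.** *For every $k\in\mathbb N$ and $c\in(0,1]$ there is a Lipschitz function $\delta$ that agrees on each $k$-point subset of $\mathbb I$ with some member of $\mathcal D$, although $\delta_\Pi+c(\delta-\delta_\Pi)\notin\mathcal D$.*

Call an exchangeable copula $C$ *positive semidefinite* if $\int f(s)f(t)\,\mathrm d\mu_C(s,t)\ge0$ for all bounded measurable $f$. Every $\psi(A)$ has this property, which underlies the proof of [8, Proposition 5.1]. The next theorem shows how far it reaches.

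**Theorem 6.**

(i) *If $C$ is positive semidefinite, then $(\delta_C+\delta_\Pi)/2\in\mathcal D$. Moreover, at any three points of $(0,1)$ the diagonal $\delta_C$ agrees with some member of $\mathcal D$.*

(ii) *The checkerboard copula with splitting points $6/15,\,7/15,\,8/15,\,9/15$ on both axes and cell masses*

$$
\frac1{90}\begin{pmatrix}24&0&0&4&8\\0&1&1&0&4\\0&1&4&1&0\\4&0&1&1&0\\8&4&0&0&24\end{pmatrix} \tag{5}
$$

*is positive semidefinite, but no member of $\mathcal D$ agrees with its diagonal at these four points.*

**Remark 2.** The matrix of cell masses of any $\psi(A)$ has the form $E(\mathbf Z\mathbf Z^\top)$ with $\mathbf Z\ge0$, and is therefore completely positive. Hence the implication (P3) left open in [8] holds. Their implication (P4), that positive semidefinite checkerboard copulas lie in the range of $\psi$, fails already on the diagonal by Theorem 6(ii).

## 4. Applications

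### 4.1. Weighted measures of predictability

Replacing $\mathrm dt$ in (1) by another finite measure gives a variant of $T$ that emphasizes chosen thresholds. A linear comparison between such variants amounts to maximizing $\int(\delta-\delta_\Pi)\,\mathrm d\nu$ for a signed measure $\nu$. Theorem 1 solves all of these problems within a factor two.

**Corollary 1.** *For a finite signed Borel measure $\nu$ on $\mathbb I$, put*

$$
J(\nu):=\iint_{0\le s<t\le1}\nu([s,t))_+\,\mathrm ds\,\mathrm dt .
$$

*Then*

$$
J(\nu)\le\max_{A\in\mathcal C^{d+1}}\int_{\mathbb I}\big(\psi(A)(t,t)-t^2\big)\,\mathrm d\nu(t)\le2J(\nu).
$$

*Equality holds on the left for $\nu=\lambda$, and on the right for $\nu=\varepsilon_{1/2}-2\lambda$.*

### 4.2. Stability at independence

By [10], $T=0$ forces $\psi(A)=\Pi$. Condition (2) makes this quantitative, and shows that $T$ even controls the derivative of the diagonal. For the related comparison of Chatterjee's coefficient with Blomqvist's beta, see [19].

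**Corollary 2.** *Let $(\mathbf X,Y)$ have continuous marginals and copula $A$, and put $T=T(Y,\mathbf X)$. Then*

$$
\int_0^1\big(\delta_{\psi(A)}'(t)-2t\big)^2\,\mathrm dt\le\frac23\,T,\qquad
\max_{s,t\in\mathbb I}|\psi(A)(s,t)-st|\le\Big(\frac T4\Big)^{2/3}.
$$

*For every value $T\in[0,1/2]$, some $A$ attains equality in both.*

### 4.3. Away from the diagonal

Part (i) of the following theorem replaces the Bertino bound of [10, Corollary 1] by the pointwise optimal one. Part (ii) exhibits a large explicit subset of the range of $\psi$. Part (iii) shows that the universal factor in Theorem 6(i) is special to the diagonal.

**Theorem 7.**

(i) *For $s,t\in(0,1)$,*

$$
\min_{A\in\mathcal C^{d+1}}\psi(A)(s,t)=\frac{\min(s,t)^2}{1-|s-t|}.
$$

(ii) *Let $C$ be an exchangeable copula with $\mu_C(B)\le\lambda^2(B)$ for all Borel sets $B$ disjoint from the main diagonal. Then $C\in\psi(\mathcal C^{d+1})$.*

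(iii) *For every $c\in(0,1]$ there is a positive semidefinite copula $C$ with $\Pi+c(C-\Pi)\notin\psi(\mathcal C^{d+1})$.*

## 5. Computation

Theorem 4 involves $n!$ systems, but attainability can be checked efficiently up to any prescribed accuracy.

Fix a mesh and values $y_i$. Let $e$ be their distance, in the maximum norm, from the set of attainable values. For $N\in\mathbb N$ consider arrays $p_{ij}\in\mathbb I$, with $1\le i<n$ and $1\le j\le N$, that are nondecreasing in $i$, nonincreasing in $j$, and satisfy $\sum_jp_{ij}=Nt_i$. The minimum over these arrays,

$$
e_N:=\min_{p}\ \max_i\Big|y_i-\sum_{j=1}^N\frac{2j-1}{N^2}\,p_{ij}\Big|,
$$

is the value of a linear program with $O(nN)$ variables and constraints.

If the mesh is allowed to vary as well, and its points to coincide, then by Lemma 1(ii) the attainable vectors $(t_i,y_i)_{0<i<n}$ form the set

$$
\mathcal K_n:=\operatorname{conv}\{(x_i,x_i^2)_{0<i<n}:0\le x_1\le\dots\le x_{n-1}\le1\}.
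$$

**Theorem 8.**

(i) *We have $e\le e_N\le e+1/(4N^2)$.*

(ii) *A linear function can be minimized exactly over $\mathcal K_n$ with $O(n^3)$ arithmetic operations and comparisons.*

**Remark 3.** By (ii) and the equivalence of optimization and separation [12, Chapter 4], the weak membership problem for $\mathcal K_n$ is solvable in polynomial time. Prescribing $\psi(A)$ on the whole grid leads instead to completely positive matrices, for which weak membership is NP-hard [7].

## Appendix A. Proofs

Throughout, $U$ and $U'$ are independent and uniform on $\mathbb I$. For a centred $\mu$ we write $F(t):=\mu([0,t])$ and let $V,V'$ be independent draws from $\mu$, given $\mu$. The associated diagonal $\delta(t)=EF(t)^2$ is the distribution function of $\max(V,V')$.

**Proof of Lemma 1.** For $A\in\mathcal C^{d+1}$, the measure $\mu=K_A(\mathbf U,\cdot)$ is centred and $\mu_{\psi(A)}=E(\mu\otimes\mu)$.

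Conversely, the law of a centred $\mu$ is a Borel probability measure on a compact metric space. It is therefore the image of $\lambda$ under a measurable map $u\mapsto K(u,\cdot)$. The function

$$
A(\mathbf u,v):=u_2\cdots u_d\int_0^{u_1}K(p,[0,v])\,\mathrm dp
$$

is a copula with kernel $K(u_1,\cdot)$, so $\mu_{\psi(A)}=E(\mu\otimes\mu)$.

The laws of centred measures form a convex, weakly compact set, on which $E(\mu\otimes\mu)$ is affine and weakly continuous. Weak convergence of copula measures is equivalent to uniform convergence of the copulas. This proves (i).

For (ii), pass from $\mu$ to $Z_i:=\mu((t_{i-1},t_i])$. In the other direction, spread the mass $Z_i$ uniformly over $(t_{i-1},t_i]$.

For (iii), let $\delta_n\in\mathcal D$ agree with the continuous function $\delta$ on the uniform mesh with $n$ cells. The $\delta_n$ are 2-Lipschitz, so they converge uniformly to $\delta$, and $\mathcal D$ is closed. $\square$

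The next lemma is the merging step. We write $\mathbf e_i$ for the unit vectors.

**Lemma 2.** *Let $\mathcal G$ be a simple graph on $\{1,\dots,n\}$ and $\mathbf Z$ a random probability vector. There is a random probability vector $\mathbf Z^*$ with the following properties:*

(a) *$Z_i^*Z_j^*=0$ for every edge $\{i,j\}$.*

(b) *$Ef(\mathbf Z^*)\le Ef(\mathbf Z)$ for every continuous $f$ that is concave in the direction $\mathbf e_i-\mathbf e_j$ for each edge $\{i,j\}$.*

(c) *$E\mathbf Z^*=E\mathbf Z$, and $E(Z^*_kZ^*_l)=E(Z_kZ_l)$ for all distinct nonadjacent $k,l$.*

**Proof.** Start from $\mathbf Z$ and visit each edge $\{i,j\}$ once. If the current masses $z_i$ and $z_j$ are both positive, give their sum to $i$ with probability $z_i/(z_i+z_j)$, and to $j$ otherwise. If one of them is zero, do nothing.

A coordinate that is zero stays zero, which gives (a). Each step is a displacement parallel to $\mathbf e_i-\mathbf e_j$ with conditional mean zero, so Jensen's inequality gives (b). The functions $z_k$ and $z_kz_l$ in (c) are affine in each of these directions, because $\{k,l\}$ is not an edge. Applying (b) to them and to their negatives gives (c). $\square$

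**Proof of Theorem 1.** Every $\delta\in\mathcal D$ is Lipschitz, and

$$
\int_S\delta'\,\mathrm d\lambda=P(\max(V,V')\in S)\ge P(V\in S,V'\in S)=E\mu(S)^2\ge\lambda(S)^2 . \tag{6}
$$

Hence $\mathcal D\subseteq\mathcal M$.

Now let $\delta\in\mathcal M$, $t_i=i/n$ and $y_i=\delta(t_i)$. By Lemma 1(iii) it suffices to show that the values $(y_i+t_i^2)/2$ are attainable.

By (2), any $k$ of the increments $\Delta y_i$ have sum at least $k^2/n^2$, with equality for $k=n$. Thus $(\Delta y_i)_i$ is majorized by $((2i-1)/n^2)_i$. By Rado's theorem (see [16]), a vector majorized by another lies in the convex hull of the permutations of the latter. The attainable values form a convex set, so we may assume that

$$
\Delta y_i=\frac{2\pi(i)-1}{n^2}
$$

for a permutation $\pi$.

Let $I_k$ be the number of pairs $i\le k<j$ with $\pi(i)>\pi(j)$. Since $\pi(i)-1$ counts the indices $j$ with $\pi(j)<\pi(i)$, we have $\sum_{i\le k}(\pi(i)-1)=k(k-1)/2+I_k$. Therefore

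$$
y_k=\frac{k^2+2I_k}{n^2}.
$$

Apply Lemma 2 to the constant vector $\mathbf Z=(1/n,\dots,1/n)$ and to the *inversion graph* of $\pi$, whose edges are the pairs $i<j$ with $\pi(i)>\pi(j)$. Then $\mathbf Z^*$ is centred. For $i<j$, the expectation $E(Z_i^*Z_j^*)$ is $0$ if the pair is an inversion and $1/n^2$ otherwise. With $F_k:=Z_1^*+\dots+Z_k^*$ we obtain

$$
EF_k^2=\frac kn-\sum_{i\le k<j}E(Z_i^*Z_j^*)=\frac kn-\frac{k(n-k)-I_k}{n^2}=\frac{k^2+I_k}{n^2}=\frac{y_k+t_k^2}{2}.
$$

This proves $\mathcal M_{1/2}\subseteq\mathcal D$.

It remains to show that the constants are optimal. The function $2t-t^2$ lies in $\mathcal M$. Its rescaled version $t^2+2ct(1-t)$ exceeds $t$ on $(0,1)$ when $c>1/2$, so it is not in $\mathcal D$.

Next let $\mu$ be uniform on $[0,1/2]$ or on $[1/2,1]$, each with probability $1/2$. Its diagonal has derivative $4t-2$ on $(1/2,1)$, which tends to $0$ as $t\downarrow1/2$. Every member of $\mathcal M_c$ has derivative at least $2(1-c)t$ almost everywhere. So this diagonal is not in $\mathcal M_c$ for $c<1$. $\square$

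**Proof of Theorem 2.** Put $L(t):=\lambda(S\cap[0,t])$, let $\Gamma$ be its greatest convex minorant, and write $g=g_S$. Then $0\le g\le1$. The difference $L-\Gamma$ vanishes at $0$ and $1$, and $g$ is locally constant where $L>\Gamma$. Integration by parts therefore gives $\int g(\mathbf 1_S-g)\,\mathrm d\lambda=0$. Define

$$
f:=\mathbf 1_S-g,\qquad \ell:=g\mathbf 1_S-g^2/2,
$$

so that $2\int\ell\,\mathrm d\lambda=\int g^2\,\mathrm d\lambda$.

For $s\le t$ write $\sigma=\mathbf 1_S(s)$, $\tau=\mathbf 1_S(t)$ and $\gamma=g(t)-g(s)\in\mathbb I$. Expanding gives

$$
R(s,t):=\mathbf 1_S(t)-f(s)f(t)-\ell(s)-\ell(t)=\tau(1-\sigma)+(\sigma-\tau)\gamma+\gamma^2/2 . \tag{7}
$$

Thus $R\ge\gamma$ if $(\sigma,\tau)=(1,0)$, $R\ge1/2$ if $(\sigma,\tau)=(0,1)$, and $R\ge0$ in all cases.

We first prove (i). Evaluate (7) at the minimum and the maximum of $V,V'$ and take expectations. This yields

$$
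\int_S\delta'\,\mathrm d\lambda\ge E\Big(\int f\,\mathrm d\mu\Big)^2+2\int\ell\,\mathrm d\lambda\ge\int g^2\,\mathrm d\lambda .
$$

To attain the bound, put

$$
\alpha(u):=\min\{t\in\mathbb I:L(t)\ge\Gamma(u)\},\qquad \beta(u):=\max\{t\in\mathbb I:t-L(t)\le u-\Gamma(u)\}.
$$

Since $\Gamma\le L$, we have $\alpha(u)\le u\le\beta(u)$. By the quantile transformation, $\alpha$ maps the measure $g\,\mathrm d\lambda$ to $\mathbf 1_S\,\mathrm d\lambda$, and $\beta$ maps $(1-g)\,\mathrm d\lambda$ to $(1-\mathbf 1_S)\,\mathrm d\lambda$. Hence

$$
\mu:=g(U)\,\varepsilon_{\alpha(U)}+(1-g(U))\,\varepsilon_{\beta(U)}
$$

is centred. Almost surely, $\alpha(U)\in S$ if $g(U)>0$, and $\beta(U)\notin S$ if $g(U)<1$. So the maximum of two draws lies in $S$ exactly when both draws come from the first atom. This has probability $\int g^2\,\mathrm d\lambda$, which proves (i).

We now prove (ii). Let $B=[2/5,3/5]$. The function $\delta_*$ is the distribution function of the variable that equals $\min(U,U')$ if $U,U'\in B$, and $\max(U,U')$ otherwise. Define $R_*:=R+\sigma-\tau$ on $B^2$ and $R_*:=R$ elsewhere. Then

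$$
\int_S\delta_*'\,\mathrm d\lambda-\int g^2\,\mathrm d\lambda=\Big(\int f\,\mathrm d\lambda\Big)^2+2\iint_{s<t}R_*\,\mathrm ds\,\mathrm dt .
$$

By (7), $R_*$ can be negative only if $s\in B\setminus S$ and $t\in B\cap S$. There it is at least $-h$, where $h:=g(3/5)-g(2/5)\in\mathbb I$. Put

$$
x:=\lambda(B\cap S),\quad y:=\lambda(B\setminus S),\quad p:=\lambda([0,\tfrac25)\setminus S),\quad q:=\lambda((\tfrac35,1]\cap S).
$$

Pairs with exactly one point in $B$ and $(\sigma,\tau)=(0,1)$ have measure $px+qy$. Pairs on opposite sides of $B$ with $(\sigma,\tau)=(1,0)$ have measure $(2/5-p)(2/5-q)$, and for them $\gamma\ge h$. Consequently

$$
\iint_{s<t}R_*\,\mathrm ds\,\mathrm dt\ge-xyh+\frac{px+qy}{2}+\Big(\frac25-p\Big)\Big(\frac25-q\Big)h .
$$

If $p\ge2y$ or $q\ge2x$, the second term is at least $xy$. Otherwise the third is at least $4xyh$, because $x+y=1/5$. In both cases the right-hand side is nonnegative, so $\delta_*$ satisfies all the bounds.

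Finally, suppose that $\delta_\Pi+c(\delta_*-\delta_\Pi)\in\mathcal D$. Then $F(2/5)$ and $F(3/5)$ have variance zero, so $2/5\le F(1/2)\le3/5$ almost surely. Hence $2c/100=\operatorname{var}F(1/2)\le1/100$, that is, $c\le1/2$. $\square$

**Proof of Theorem 3.** Necessity follows from (1). Conversely, let $\delta\ge\delta_\Pi$ be convex. Then $t^2\le\delta(t)\le t$, so $\delta$ is continuous, and we may work on a fixed mesh.

Consider the vectors with $y_0=0$, $y_n=1$ and $y_i\ge t_i^2$ whose linear interpolant is convex. They form a polytope, and it suffices to attain its vertices. We determine these by a finite version of the extreme point argument in [13].

Let $\mathbf y$ be a vertex, and call an interior mesh point a kink if the slope strictly increases there. At all other interior points we have $y_i>t_i^2$, by strict convexity of $t^2$. Suppose that $y_i>t_i^2$ at a kink. Take the hat function with peak at $t_i$ and feet at the neighbouring kinks or endpoints. A small multiple of it could be both added and subtracted without leaving the polytope, which is impossible at a vertex. So $\mathbf y$ is the linear interpolant of $t^2$ with some knots $0=s_0<\dots<s_m=1$.

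Let $\xi_j$ be uniform on $(s_{j-1},s_j)$ and put $\mu:=\sum_j(s_j-s_{j-1})\,\varepsilon_{\xi_j}$. This measure is centred. For $t\in[s_{j-1},s_j]$, the variable $F(t)$ has mean $t$ and takes only the values $s_{j-1}$ and $s_j$. Hence $EF(t)^2$ is the required interpolant. $\square$

**Proof of Theorem 4.** For a probability vector $\mathbf z$ with partial sums $x_0=0,x_1,\dots,x_n=1$, and for $\mathbf a\in\mathbb R^n$, put

$$
f_{\mathbf a}(\mathbf z):=\sum_{i=1}^na_i(x_i^2-x_{i-1}^2)=a_n+\sum_{k=1}^{n-1}(a_k-a_{k+1})x_k^2 .
$$

We use two observations.

First, for $i<j$ the coefficient of $\theta^2$ in $f_{\mathbf a}(\mathbf z+\theta(\mathbf e_i-\mathbf e_j))$ is $a_i-a_j$. Write $f_r$ for $f_{\mathbf a}$ when $\mathbf a$ is the indicator of $S^\pi_r$. If $\pi(i)>\pi(j)$, then $i\in S_r^\pi$ implies $j\in S_r^\pi$. So $f_r$ is concave along every edge of the inversion graph of $\pi$.

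Second, suppose that the support of $\mathbf z$ belongs to $\mathcal B_\pi$. Then the elements of $S_r^\pi$ form an initial segment of the support, and the sum defining $f_r$ telescopes:

$$
f_r(\mathbf z)=\mathbf z(S^\pi_r)^2 . \tag{8}
$$

Assume (i), and let $\mathbf Z$ be as in Lemma 1(ii). Given $\pi$, apply Lemma 2 to $\mathbf Z$ and the inversion graph. The vector $\mathbf Z^*$ is centred and its support belongs to $\mathcal B_\pi$. By Lemma 2(b) and (8),

$$
\sum_{i\in S_r^\pi}\Delta y_i=Ef_r(\mathbf Z)\ge Ef_r(\mathbf Z^*)=E\,\mathbf Z^*(S_r^\pi)^2
$$

for all $r$. The vectors $\mathbf z^B:=E\big(\mathbf Z^*\mathbf 1\{\operatorname{supp}\mathbf Z^*=B\}\big)$ form a $\pi$-splitting with $\mathbf z^B(B)=P(\operatorname{supp}\mathbf Z^*=B)$. Jensen's inequality, conditionally on the support, gives (4).

Assume (ii). The increment vectors of attainable values form a compact convex set $D$. Given $\mathbf a\in\mathbb R^n$, choose $\pi$ such that $\pi(i)<\pi(j)$ implies $a_i\ge a_j$. Then

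$$
\mathbf a=c_0\mathbf 1+\sum_{r=1}^{n-1}c_r\mathbf 1_{S_r^\pi}\qquad\text{with }c_1,\dots,c_{n-1}\ge0 .
$$

Take a $\pi$-splitting satisfying (4), and let $\mathbf Z$ equal $\mathbf z^B/\mathbf z^B(B)$ with probability $\mathbf z^B(B)$. This vector is centred and so yields an increment vector $\mathbf b\in D$. By (8), $\mathbf b(S_r^\pi)$ is the left-hand side of (4). Both $\mathbf b$ and $(\Delta y_i)_i$ have total sum $1$, and hence

$$
\sum_ia_i\Delta y_i\ge\sum_ia_ib_i .
$$

As $\mathbf a$ was arbitrary, no hyperplane strictly separates $(\Delta y_i)_i$ from $D$. This proves (i). The last assertion follows from Lemma 1(iii). $\square$

**Lemma 3.** *If $\delta\in\mathcal M$ and $v:=\delta-\delta_\Pi$, then $\int_{\mathbb I}(v')^2\,\mathrm d\lambda\le4\int_{\mathbb I}v\,\mathrm d\lambda$.*

**Proof.** Integrating (3) over $x\in\mathbb I$ gives $\frac14\int(2-\delta')^2\,\mathrm d\lambda\le\frac13$, that is, $\int(\delta')^2\,\mathrm d\lambda\le\frac43$. Since $\delta'=2t+v'$ and $v(0)=v(1)=0$, integration by parts yields

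$$
\int(\delta')^2\,\mathrm d\lambda=\frac43-4\int v\,\mathrm d\lambda+\int(v')^2\,\mathrm d\lambda .
$$

The claim follows. $\square$

**Proof of Theorem 5.** Choose $0<\theta<c/512$, and then $\eta=1/(2m)$ with $m\in\mathbb N$ so large that $k\eta\le4\theta^2$. Let

$$
\omega(t):=\tfrac18\operatorname{dist}\big(t,\tfrac14+\eta\mathbb Z\big)\quad\text{on }[\tfrac14,\tfrac34],
$$

and $\omega:=0$ elsewhere. Its graph consists of $m$ teeth of width $\eta$ and slopes $\pm1/8$. Put $v(t):=\theta t(1-t)+\omega(t)$ and $\delta:=\delta_\Pi+v$.

We have $\int v\,\mathrm d\lambda=\theta/6+\eta/64\le\theta/4$. Also $|v'|\ge1/16$ almost everywhere on $[1/4,3/4]$, so $\int(v')^2\,\mathrm d\lambda\ge1/512$. Thus $c\int(v')^2\,\mathrm d\lambda>4\int v\,\mathrm d\lambda$. By Lemma 3, $\delta_\Pi+cv$ is not in $\mathcal M$, and hence not in $\mathcal D$.

Now let $k$ points be given. Delete every tooth that contains none of them in its interior, and call the resulting functions $\tilde\omega$ and $\tilde\delta$. Then $\tilde\delta=\delta$ at the given points. By Theorem 1 it suffices to show that $2\tilde\delta-\delta_\Pi\in\mathcal M$.

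The derivative of this function is $2(b+\tilde\omega')$, where $b(t):=\theta+(1-2\theta)t$. By (3) we need

$$
\int_{\mathbb I}(x-b-\tilde\omega')_+\,\mathrm d\lambda\le\frac{x^2}2,\qquad x\in\mathbb I . \tag{9}
$$

Without the term $\tilde\omega'$, the slack in (9) is $x^2/2$ for $x\le\theta$ and $(1-x)^2/2$ for $x\ge1-\theta$. In between it is the concave function $x^2/2-(x-\theta)^2/(2-4\theta)$. So the slack is nonnegative on $\mathbb I$ and at least $\theta^2/2$ on $[1/8,7/8]$.

On $[1/4,3/4]$, both $b$ and $b+\tilde\omega'$ take values in $[1/8,7/8]$, and $\tilde\omega'$ integrates to zero. Hence $\tilde\omega'$ does not affect the integral in (9) if $x\notin[1/8,7/8]$. For the remaining $x$ it changes the integral by at most

$$
\int|\tilde\omega'|\,\mathrm d\lambda\le k\eta/8\le\theta^2/2 .
$$

This proves (9). $\square$

**Proof of Theorem 6.** We first prove (i). Positive semidefiniteness, applied to $f=\mathbf 1_S-\lambda(S)$, gives $\mu_C(S\times S)\ge\lambda(S)^2$. As in (6) we get $\delta_C\in\mathcal M$, and Theorem 1 applies.

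Three points define a mesh with four cells. The $4\times4$ matrix of cell masses of $C$ is nonnegative and positive semidefinite. By [17], every such matrix of order at most four is a finite sum $\sum_l\mathbf b_l\mathbf b_l^\top$ with nonzero vectors $\mathbf b_l\ge0$. Let $\mathbf Z$ equal $\mathbf b_l/\|\mathbf b_l\|_1$ with probability $\|\mathbf b_l\|_1^2$; these probabilities sum to the total mass $1$. Then $E(\mathbf Z\mathbf Z^\top)$ is the mass matrix, whose row sums show that $\mathbf Z$ is centred. Lemma 1(ii) completes the proof of (i).

We now prove (ii). Let the random vector $\mathbf H$ take the values

$$
(0,1,1,0,4),\qquad(4,0,1,1,0),\qquad(4,0,-2,0,4)
$$

with probabilities $2/5$, $2/5$ and $1/5$. The matrix (5) equals $E(\mathbf H\mathbf H^\top)/36$, and its row sums are $E\mathbf H/6=(6,1,1,1,6)/15=\mathbf w$. So (5) defines a positive semidefinite copula.

For $\mathbf z\in\mathbb R^5$ with coordinate sum $6$, put

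$$
q(\mathbf z):=(z_1-4)^2+(z_5-4)^2+14\big\{(z_2-1)^2+(z_4-1)^2+2z_1z_2+2z_4z_5\big\}-30 .
$$

In terms of the partial sums $x_i$ we have $z_1=x_1$, $z_5=6-x_4$, and

$$
z_2^2+2z_1z_2=x_2^2-x_1^2,\qquad z_4^2+2z_4z_5=(6-x_3)^2-(6-x_4)^2 .
$$

Thus $q$ is an affine function of the $x_i$ and the $x_i^2$. At the three values of $\mathbf H$ it equals $0$, $0$ and $-2$. A centred probability vector $\mathbf Z$ reproducing the four diagonal values would therefore satisfy

$$
Eq(6\mathbf Z)=Eq(\mathbf H)=-2/5 .
$$

This is impossible, because $q(\mathbf z)\ge0$ whenever $\mathbf z\ge0$. Indeed, $q$ is concave in the directions $\mathbf e_1-\mathbf e_2$ and $\mathbf e_4-\mathbf e_5$, so we may assume that $z_1z_2=z_4z_5=0$. There are three cases up to symmetry:

- If $z_2=z_4=0$, then $q=(z_1-4)^2+(z_5-4)^2-2\ge0$, since $z_1+z_5\le6$.
- If $z_1=z_4=0$, then $q=(z_5-4)^2+14(z_2-1)^2\ge0$.
- If $z_1=z_5=0$, then $q\ge2$.

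This proves (ii). $\square$

**Proof of Corollary 1.** By Theorem 1, the two inequalities follow once we show that the maximum of $\int(\delta-\delta_\Pi)\,\mathrm d\nu$ over $\mathcal M$ equals $2J(\nu)$. Put $a(s):=\nu([s,1])$, and let $\xi$ have distribution function $\delta\in\mathcal M$. Fubini's theorem gives

$$
\int(\delta-\delta_\Pi)\,\mathrm d\nu=Ea(\xi)-Ea(\max(U,U')).
$$

Applying (2) to the sets $\{a\le x\}$ shows that $Ea(\xi)\le E\max(a(U),a(U'))$. Equality holds if $\xi$ is whichever of $U,U'$ has the larger value of $a$. The distribution function of this $\xi$ is 2-Lipschitz and satisfies (2), since $\xi\in S$ whenever $U,U'\in S$. So the maximum over $\mathcal M$ is

$$
E\big(a(\min(U,U'))-a(\max(U,U'))\big)_+=2J(\nu).
$$

For $\nu=\lambda$ we have $J(\nu)=1/6$. This is the maximum over $\mathcal D$, attained by $\delta(t)=t$. For $\nu=\varepsilon_{1/2}-2\lambda$ we have $J(\nu)=\int_0^{1/2}r(1-2r)\,\mathrm dr=1/24$. The measure $\mu$ at the end of the proof of Theorem 1 gives the value $1/4-1/6=1/12$. $\square$

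**Proof of Corollary 2.** Put $v(t):=\operatorname{var}F(t)$, so that $T=6\int v\,\mathrm d\lambda$. The first inequality is Lemma 3. Since $v$ vanishes at $0$ and $1$, the Cauchy–Schwarz inequality and Lemma 3 give

$$
2\,(\max v)^{3/2}\le\frac32\int\sqrt v\,|v'|\,\mathrm d\lambda\le3\int v\,\mathrm d\lambda=\frac T2 .
$$

The second inequality follows, because $|\psi(A)(s,t)-st|=|\operatorname{cov}(F(s),F(t))|\le\max v$.

For $\eta\in[0,1/2]$ let $F(t):=t\pm(\eta-|t-1/2|)_+$, with a fair random sign. Then $v(t)=(\eta-|t-1/2|)_+^2$. Hence $(v')^2=4v$ almost everywhere, $T=4\eta^3$ and $v(1/2)=\eta^2$, which gives equality in both. $\square$

**Proof of Theorem 7.** For (i), let $s\le t$, and put $x:=F(s)$ and $z:=1-F(t)$. Then $x+z\le1$, so $xz\le xz/(x+z)$, with $0/0:=0$. The latter function is concave on the nonnegative quadrant. By Jensen's inequality,

$$
\psi(A)(s,t)=s-E(xz)\ge s-\frac{s(1-t)}{s+1-t}=\frac{s^2}{1-(t-s)} .
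$$

Equality holds if $\mu$ is uniform on $(s,t]$ with probability $t-s$, and uniform on the complement otherwise.

For (ii), let $m_{ij}$ be the cell masses of $C$ on the uniform mesh with $n$ cells. By assumption $n^2m_{ij}\le1$ for $i\ne j$. Draw a random graph that contains the edge $\{i,j\}$ with probability $1-n^2m_{ij}$. Given this graph, apply Lemma 2 to $(1/n,\dots,1/n)$. The result $\mathbf Z^*$ is centred and satisfies $E(Z_i^*Z_j^*)=m_{ij}$ for $i\ne j$. Comparing row sums gives the same for $i=j$. Thus $C$ agrees on each uniform grid with a member of $\psi(\mathcal C^{d+1})$, and this set is closed.

For (iii), choose an integer $r>1/c$ and a measurable map $\varphi$ that sends $\lambda$ to the uniform distribution on the unit sphere of $\mathbb R^r$. Then $\int\varphi\,\mathrm d\lambda=0$, and $\int\varphi\varphi^\top\mathrm d\lambda$ is $1/r$ times the identity. The density $1+\langle\varphi(s),\varphi(t)\rangle$ defines a positive semidefinite copula $C$.

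Suppose that $\Pi+c(C-\Pi)$ arises from a centred $\mu$. For bounded measurable $f$ we then have

$$
\operatorname{var}\int f\,\mathrm d\mu=c\,\Big\|\int f\varphi\,\mathrm d\lambda\Big\|^2. \tag{10}
$$

The right-hand side vanishes if $f$ is replaced by $f-r\langle\int f\varphi\,\mathrm d\lambda,\varphi\rangle$. With $\boldsymbol\xi:=\int\varphi\,\mathrm d\mu$ it follows that, almost surely,

$$
\int f\,\mathrm d\mu=\int f\,\big(1+r\langle\boldsymbol\xi,\varphi\rangle\big)\,\mathrm d\lambda .
$$

Letting $f$ run through the indicators of rational intervals shows that $\mu$ almost surely has density $1+r\langle\boldsymbol\xi,\varphi\rangle$. This density is nonnegative, so $\|\boldsymbol\xi\|\le1/r$. On the other hand, (10) applied to the coordinates of $\varphi$ gives $E\|\boldsymbol\xi\|^2=c/r$. Hence $c\le1/r$, a contradiction. $\square$

**Proof of Theorem 8.** We first prove (i). Given an admissible array, put $F_i:=\#\{j:p_{ij}\ge U\}/N$. These variables lie in $\mathbb I$, are nondecreasing in $i$, and satisfy $P(F_i\ge j/N)=p_{ij}$. Hence $EF_i=t_i$ and $EF_i^2=\sum_j(2j-1)p_{ij}/N^2$. By Lemma 1(ii), $e\le e_N$.

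Conversely, let $F_i$ be the partial sums of a centred vector whose values are at distance $e$ from $\mathbf y$. With $U$ independent of this vector, put $\tilde F_i:=\lfloor NF_i+U\rfloor/N$. Almost surely the $\tilde F_i$ lie in $\mathbb I$ and are nondecreasing in $i$. Given $F_i$, the variable $\tilde F_i$ has mean $F_i$ and variance at most $1/(4N^2)$. The array $p_{ij}:=P(\tilde F_i\ge j/N)$ is therefore admissible and shows that $e_N\le e+1/(4N^2)$.

For (ii) we must minimize $\sum_i(a_ix_i^2+b_ix_i)$ over $0\le x_1\le\dots\le x_{n-1}\le1$. Choose a minimizer with the fewest distinct values in $(0,1)$. Let $x_k=\dots=x_l$ be a maximal block with such a value. The polynomial $\sum_{i=k}^l(a_ix^2+b_ix)$ has a local minimum there. It is not constant, since otherwise the block could be moved until it meets a neighbouring value or an endpoint of $\mathbb I$. So the common value is the vertex

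$$
-\frac{b_k+\dots+b_l}{2(a_k+\dots+a_l)} .
$$

All coordinates of this minimizer thus belong to an explicit set $\Lambda\subseteq\mathbb I$ of $O(n^2)$ numbers, which consists of $0$, $1$ and the vertices lying in $\mathbb I$. After sorting $\Lambda$, put $m_0:=0$ and compute, for $x\in\Lambda$,

$$
m_i(x):=a_ix^2+b_ix+\min\{m_{i-1}(x'):x'\in\Lambda,\ x'\le x\}.
$$

With running minima each step costs $O(n^2)$ operations. The required minimum is $\min_{x\in\Lambda}m_{n-1}(x)$, and a minimizer is found by backtracking. $\square$
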